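# Model Averaging With Fragmentary Data: A Counterexample and a Short Proof of a Corrected Optimality Theorem

Claude

*Autonomous unpublished manuscript*

When covariates come from several sources, candidate regression models can be fitted on samples of different sizes. Fang, Lan, Tong, and Shao (2019) average such models with weights cross-validated on the complete cases, and their main theorem asserts that these weights are asymptotically optimal. We show that the theorem is false as stated, so it has no proof at full strength. In a two-model example satisfying all its conditions, the ratio of the attained loss to the optimal loss converges to a constant greater than one, which can be made arbitrarily large. We then give a short proof of a corrected theorem for the same weights. It drops one original condition and adds two: the omitted part of the regression function has bounded conditional moments, and the total leverage of the incomplete cases in each model is negligible relative to the minimal complete-case risk. The same argument proves optimality when the fits actually used for prediction are cross-validated, under the original error and complete-case leverage conditions together with rate conditions on the risks of those fits.

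KEY WORDS: Asymptotic optimality; Counterexample; Cross-validation; Leverage; Missing covariates.

## 1. INTRODUCTION

A dataset assembled from several sources seldom records every covariate for every subject. A regression with more covariates must then be fitted on fewer subjects. Fang, Lan, Tong, and Shao (2019), called FLTS below, handle this tradeoff by fitting one linear model for each pattern of available covariates and averaging the predictions. To choose the weights, they refit all the models on the complete cases (CC) and apply delete-one cross-validation there. Their Theorem 1 states that, under eight conditions, the resulting loss is asymptotically the smallest attainable by any weights.

This notion of optimality was studied by Li (1987) for model selection, and by Hansen (2007) and Wan, Zhang, and Zou (2010) for Mallows model averaging. Zhang (2021) and Peng (2025) give later refinements. For cross-validated weights, see Hansen and Racine (2012), Zhang, Wan, and Zou (2013), and Ando and Li (2014).

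The closest work on fragmentary data is that of Yuan, Fang, and Ni (2022). They observed that using different samples for fitting and for weight selection biases the Mallows criterion, and they corrected it by an effective model size. Lin et al. (2021) and Yuan, Wu, and Fang (2022) evaluate their candidate fits on the CC sample without refitting them there. We know of no earlier counterexample to the FLTS theorem.

In this article, we show that **the FLTS theorem is false as stated**. Under its conditions, the variance saved by using the incomplete cases can be of the same order as the whole risk. Cross-validation on CC fits does not see this saving.

We therefore prove a corrected theorem, which needs an additional moment condition and a condition on the leverage of the incomplete cases. The proof uses no result of FLTS. Its only nonelementary tool is the moment inequality of Whittle (1960), applied at the vertices of the weight simplex as in Wan, Zhang, and Zou (2010). The simplification comes from comparing norms instead of squared norms, so that one triangle inequality passes from the cross-validated fits to the final predictor. This avoids computing the risk of the delete-one estimator, proving an intermediate optimality theorem for the CC fits, and assuming an eigenvalue bound.

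Section 2 sets out the procedure, and Section 3 states the positive results. The counterexample is in Section 4, followed by closing remarks in Section 5. The Appendix contains all proofs.

## 2. MODEL AVERAGING APPROACH

### 2.1 Model and Procedure

Let
$$y_i=\mu_i+\varepsilon_i,\qquad \mu_i=x_i^\top\beta,\qquad i=1,\dots,n,\tag{1}$$
where $x_i\in\mathbb R^p$, $x_{i1}=1$, $E(\varepsilon_i|x_i)=0$, and $E(\varepsilon_i^2|x_i)=\sigma_i^2$. The dimension $p$ may grow with $n$. Write $y,\mu,\varepsilon$ for the corresponding $n$-vectors.

For subject $i$, we observe $y_i$ and the covariates indexed by $D_i\subseteq D=\{1,\dots,p\}$. The triples $(x_i,\varepsilon_i,D_i)$ are independent, the $x_i$ are identically distributed, and $D_i$ is independent of $\varepsilon_i$ given $x_i$. Let $\mathcal F$ be the $\sigma$-field generated by all the $x_i$ and $D_i$.

Denote the distinct patterns by $\Delta_1=D,\Delta_2,\dots,\Delta_K$. Put $p_k=|\Delta_k|$, $\mathcal S_k=\{i:D_i\supseteq\Delta_k\}$, and $n_k=|\mathcal S_k|$. Thus $\mathcal S_1$ is the CC sample. Let $J$ be the $n_1\times n$ matrix that extracts the coordinates in $\mathcal S_1$, with rows indexed by $\mathcal S_1$.

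Model $k$ regresses $y_i$ on $x_{i\Delta_k}=(x_{ij}:j\in\Delta_k)^\top$ over a fitting sample $\mathcal T_k$. We consider two choices: $\mathcal T_k=\mathcal S_1$ for all $k$, or $\mathcal T_k=\mathcal S_k$ for all $k$. Let $Z_k$ be the $n\times p_k$ matrix whose $i$th row is $x_{i\Delta_k}^\top$ for $i\in\mathcal T_k$ and zero otherwise. The CC design is assumed to have full column rank. The fitted values on $\mathcal S_1$ are $H_ky$, where
$$H_k=JZ_k(Z_k^\top Z_k)^{-1}Z_k^\top .$$

### 2.2 Weight Optimization

For $i\in\mathcal S_1$, let $h_{ki}=(H_k)_{ii}$ be the leverage of subject $i$. Let $\mu_k^{cv}$ be the vector whose $i$th entry is the prediction for subject $i$ when model $k$ is fitted on $\mathcal T_k\setminus\{i\}$. The standard deletion formula (Li 1987; Hansen and Racine 2012) is
$$Jy-\mu_k^{cv}=Q_ke_k,\qquad e_k=Jy-H_ky,\qquad Q_k=\operatorname{diag}\{(1-h_{ki})^{-1}\}.\tag{2}$$

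Weights range over $\mathcal H_K=\{w\in[0,1]^K:\sum_kw_k=1\}$, whose vertices are $w_1^0,\dots,w_K^0$. Cross-validation selects
$$w^{cv}\in\operatorname*{argmin}_{w\in\mathcal H_K}\Big\|Jy-\sum_kw_k\mu_k^{cv}\Big\|^2.\tag{3}$$
The loss, the risk, and the minimal risk are
$$L(w)=\Big\|J\mu-\sum_kw_kH_ky\Big\|^2,\qquad R(w)=E\{L(w)|\mathcal F\},\qquad \xi=\min_wR(w).$$
These symbols refer to either choice of fitting samples. When the choice matters, we use the following notation.

| | CC fits, $\mathcal T_k=\mathcal S_1$ | All-data fits, $\mathcal T_k=\mathcal S_k$ |
|---|---|---|
| Fitted values | $\tilde\mu_k=\tilde H_ky$ | $\hat\mu_k=\hat H_ky$ |
| Loss, risk, minimal risk | $\tilde L_n,\ \tilde R_n,\ \tilde\xi_n$ | $L_n,\ R_n,\ \xi_n$ |
| Weights from (3) | $\hat w$ | $\check w$ |

Here $\tilde H_k=\tilde P_kJ$, where $\tilde P_k$ is the orthogonal projection onto the CC columns of model $k$. The FLTS predictor applies the weights $\hat w$ from the CC fits to the all-data fits $\hat\mu_k$.

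## 3. THEORETICAL RESULTS

The FLTS theorem asserts that
$$\frac{L_n(\hat w)}{\min_{w\in\mathcal H_K}L_n(w)}\to_p1\tag{4}$$
under model (1) and the following conditions, where $G\ge1$ and $\Lambda>0$ are constants.

- **(C1)** $E(|\varepsilon_i|^{4G}|x_i)$ is uniformly bounded.
- **(C2)** $0<\underline\sigma^2\le\sigma_i^2\le\bar\sigma^2<\infty$.
- **(C3)** For every $k$, the diagonal entries of $\tilde P_k$ are at most $\Lambda p_k/n_1$.
- **(C4)** $K\tilde\xi_n^{-2G}\sum_k\{\tilde R_n(w_k^0)\}^G\to0$.
- **(C5)** $p/n_1\to0$ and $p=O(\tilde\xi_n)$.
- **(C6)** $\max_k\lambda_{\max}(n_1^{-1}\sum_{i\in\mathcal S_1}x_{i\Delta_k}x_{i\Delta_k}^\top)=O(1)$.
- **(C7)** The covariates in some set $\Delta_0$ are always observed, and $D_i$ is independent of $(x_i,\varepsilon_i)$ given $x_{i\Delta_0}$.
- **(C8)** $E(x_{i\Delta_k^c}|x_{i\Delta_k})$ is linear in $x_{i\Delta_k}$ for every pattern $\Delta_k$.

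As the design is random, statements about it, including full rank, are understood to hold almost surely for all large $n$.

Model 1 is correctly specified under (1), so
$$\tilde\xi_n\le\tilde R_n(w_1^0)\le\bar\sigma^2p.\tag{5}$$
Condition (C5) therefore forces $\tilde\xi_n$ to have exact order $p$, and a change of order $p$ in the loss cannot be ignored. Condition (C4) implies $K^2\tilde\xi_n^{-G}\to0$, so $p$ must also diverge.

All our results rest on the following lemma.

**Lemma 1.** Take either choice of fitting samples. Assume model (1), (C1)–(C3), $p/n_1\to0$, and (C4) with $R,\xi$ in place of $\tilde R_n,\tilde\xi_n$. Then
$$\sup_w|L(w)-R(w)|=o_p(\xi).\tag{6}$$
Moreover, for any random vectors $f_1,\dots,f_K\in\mathbb R^{n_1}$, the function $F(w)=\|J\mu-\sum_kw_kf_k\|$ satisfies
$$F(w^{cv})\le\min_wF(w)+2\max_k\|f_k-\mu_k^{cv}\|+o_p(\xi^{1/2}).\tag{7}$$

To use (7) for the FLTS predictor, we need the distance between $\hat\mu_k$ and $\tilde\mu_k$. It is governed by the total leverage of the incomplete cases in model $k$,
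$$d_k=\sum_{i\in\mathcal S_k\setminus\mathcal S_1}x_{i\Delta_k}^\top\Big(\sum_{l\in\mathcal S_k}x_{l\Delta_k}x_{l\Delta_k}^\top\Big)^{-1}x_{i\Delta_k}.\tag{8}$$
This quantity is observable and lies in $[0,p_k]$. Put $\bar d_n=\max_kd_k$.

**Theorem 1.** Assume model (1), (C1)–(C5), (C7), (C8), and

- **(C9)** $E\{|\mu_i-E(\mu_i|x_{i\Delta_k})|^{4G}\mid x_{i\Delta_k}\}$ is bounded uniformly in $i$, $k$, and $n$.

Let $v$ be a constant bounding every $\operatorname{var}(y_i|x_{i\Delta_k})$, which exists by (C2) and (C9). Then
$$\underline\sigma^2\bar d_n-o_p(\tilde\xi_n)\le\max_k\|\hat\mu_k-\tilde\mu_k\|^2\le v\bar d_n+o_p(\tilde\xi_n)\tag{9}$$
and
$$L_n^{1/2}(\hat w)\le\min_wL_n^{1/2}(w)+2(v\bar d_n)^{1/2}+o_p(\tilde\xi_n^{1/2}).\tag{10}$$
The optimality property (4) holds if, in addition,

- **(C10)** $\bar d_n=o_p(\tilde\xi_n)$.

Condition (C9) is the analog of (C1) for the omitted covariates, which act as additional noise in model $k$. It holds when $\mu_i$ is uniformly bounded, or when the covariates are normal and $\operatorname{var}(\mu_i)$ is bounded. We do not claim that it is necessary. Condition (C6) is not used, and $K$ may grow as fast as (C4) permits.

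Condition (C10) is the substantive addition. In the discussion after their theorem, FLTS say that (C7) and (C8) make the difference between the two least-square fits negligible. By (9), under the other conditions of Theorem 1, the difference is negligible on the scale of the risk *if and only if* (C10) holds.

Since $d_1=0$, (C10) holds when $\max_{k\ge2}p_k=o(p)$. If the leverages in (8) are uniformly $O(p_k/n_k)$, it also holds when $\max_kp_k(1-n_1/n_k)=o(p)$. Under model (1), it is a real restriction.

*Remark 1.* The proofs of Lemma 1 and Theorem 1 do not use (5). They are unchanged if $x_i$ has further coordinates that are never observed, provided that these are included in $\Delta_k^c$ in (C8) and that $p$ counts only the observable covariates. All candidate models may then be underfitted, and $\tilde\xi_n$ may have larger order than $p$. In that setting, strengthening $p=O(\tilde\xi_n)$ to $p=o(\tilde\xi_n)$ implies (C10).

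Conditions (C6)–(C10) can be avoided by cross-validating the same fits that are used for prediction.

**Theorem 2.** Take either choice of fitting samples. Assume model (1), (C1)–(C3), and (C4)–(C5) with $R,\xi$ in place of $\tilde R_n,\tilde\xi_n$. If
$$(p/n_1)^2\max_kR(w_k^0)=o_p(\xi),\tag{11}$$
then $L(w^{cv})/\min_wL(w)\to_p1$.

Given the other conditions, (11) holds if $\max_kR(w_k^0)=O_p(n_1)$. It also holds if $p^3=O(n_1^2)$, because (C4) gives $\max_kR(w_k^0)=o(\xi^2)$ and $\xi\le\bar\sigma^2p$ as in (5).

For the all-data fits, Theorem 2 gives (4) with $\check w$ in place of $\hat w$. This criterion follows the idea of Lin et al. (2021), who validate their actual candidate fits on the complete cases. For the CC fits, Theorem 2 is Lemma 1 of FLTS with the extra condition (11). We leave open whether (11) can be removed.

## 4. A COUNTEREXAMPLE

Fix $\alpha,\pi\in(0,1)$, and set
$$p=\lfloor(\pi n/\alpha)^{1/2}\rfloor,\qquad q=\lfloor\alpha p\rfloor,\qquad \beta=(1,1/2,\dots,1/p)^\top .$$
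This form of $\beta$ is one of those simulated by FLTS. Let $x_{i1}=1$, and take the following variables to be mutually independent:

- covariates $x_{ij}$, $j\ge2$, equal to $\pm1$ with probability $1/2$ each;
- errors $\varepsilon_i\sim N(0,1)$;
- indicators $\delta_i\sim\text{Bernoulli}(\pi)$.

Subject $i$ is a complete case if $\delta_i=1$, and has $D_i=\Delta_2=\{1,\dots,q\}$ otherwise. There are two candidate models, and covariates are missing completely at random.

**Theorem 3.** This example satisfies model (1) and (C1)–(C9) for every $G\ge1$, but
$$\frac{L_n(\hat w)}{\min_wL_n(w)}\to_p1+\frac{\alpha^2(1-\pi)^2}{4\{1-\alpha+\pi\alpha(1-\pi\alpha)\}}>1.\tag{12}$$
Furthermore, $\bar d_n/\tilde\xi_n\to2\alpha(1-\pi)/(1+\alpha)$ almost surely, and $L_n(\check w)/\min_wL_n(w)\to_p1$.

The failure has a simple cause. The CC criterion charges model 2 a variance of about $\alpha p$, whereas the fit used for prediction has variance about $\pi\alpha p$. Model 2 therefore receives too little weight.

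The limit in (12) is $45/44$ when $\alpha=\pi=1/2$, and about $1.90$ when $\alpha=0.9$ and $\pi=0.1$. It tends to infinity as $\alpha\to1$ and $\pi\to0$. Taking $\pi$ near one shows that (C10) cannot be relaxed to $\limsup\bar d_n/\tilde\xi_n\le c$ for any $c>0$.

*Remark 2.* FLTS write the risk as an expectation given $x_1,\dots,x_n$, while we also condition on the patterns. The counterexample does not depend on this distinction. Take $\pi=1/2$ and $\delta_i=(1+x_{i2}x_{i3}x_{i4})/2$, so that the patterns are functions of always-observed covariates and the two definitions agree. Condition (C7) still holds. So does $E(\delta_ix_ix_i^\top)=\pi I_p$, and the proof is unchanged.

## 5. CONCLUDING REMARKS

Conditions (C1)–(C8) do not imply asymptotic optimality of the FLTS weights. Adding (C9) and (C10) restores the conclusion, with a short proof that does not need (C6). When the incomplete cases carry substantial leverage, the weights $\check w$ are an alternative. They solve a quadratic program of the same size and are optimal under the conditions of Theorem 2.

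Our comments on the FLTS argument refer to their main text, as their online appendix was not available to us. The counterexample concerns only the statement of their theorem and does not bear on their empirical comparisons.

## APPENDIX: PROOFS

For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The constant $C$ does not depend on $n$ or $k$.

### A.1 Preliminaries

We use Theorem 2 of Whittle (1960) in the following form. Let $z$ have independent centered coordinates with $E|z_i|^{4G}\le m$, where $G\ge1$. For a fixed vector $a$ and matrix $A$, the variable $V=a^\top z+z^\top Az$ satisfies
$$E|V-EV|^{2G}\le C(G,m)\,(\|a\|^2+\|A\|_F^2)^G.\tag{A1}$$

Since $H_k$ consists of rows of an orthogonal projection, $\|H_k\|\le1$. Enlarging a fitting sample increases $Z_k^\top Z_k$ in the positive semidefinite order, so it cannot increase a leverage. Hence (C3) and $p/n_1\to0$ give $h_{ki}\le\Lambda p/n_1\le1/2$ for large $n$, under either choice of fitting samples. By (2),
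$$\|Q_k\|\le2,\qquad\|H_ky-\mu_k^{cv}\|=\|(Q_k-I)e_k\|\le2\Lambda(p/n_1)\|e_k\|.\tag{A2}$$

Finally, $H_kH_k^\top=JH_k^\top=JZ_k(Z_k^\top Z_k)^{-1}(JZ_k)^\top$. Left multiplication by $\tilde P_k$ or $\tilde P_1$ leaves this matrix unchanged. Taking traces gives
$$\|H_k\|_F^2=\operatorname{tr}(\tilde H_kH_k^\top)=\operatorname{tr}(\tilde H_1H_k^\top)=\sum_{i\in\mathcal S_1}h_{ki}.\tag{A3}$$

### A.2 Proof of Lemma 1

Condition on $\mathcal F$. Put $b_k=(H_k-J)\mu$ and $R^{(k)}=R(w_k^0)$. By (C2),
$$\|b_k\|^2+\|H_k\|_F^2\le CR^{(k)}.$$
Let $H_k^\circ$ be $H_k$ with its $(i,i)$ entries replaced by zero. By (2), the errors of the ordinary and delete-one fits are
$$g_k=H_ky-J\mu=b_k+H_k\varepsilon,\qquad c_k=\mu_k^{cv}-J\mu=Q_k(b_k+H_k^\circ\varepsilon).$$

Apply (A1) to two families of variables.

1. For $g_k^\top g_l$, apart from a constant term, $a=H_k^\top b_l+H_l^\top b_k$ and $A=H_k^\top H_l$. Thus $\|a\|^2+\|A\|_F^2\le C(R^{(k)}+R^{(l)})$.
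2. For $(J\varepsilon)^\top c_k$, we have $a=J^\top Q_kb_k$ and $A=J^\top Q_kH_k^\circ$. Thus $\|a\|^2+\|A\|_F^2\le CR^{(k)}$. The mean is zero because $A$ has zero diagonal.

Let $T$ be the largest absolute deviation of these $K^2+K$ variables from their conditional means. For each $\eta>0$, the union bound and Markov's inequality give
$$P(T>\eta\xi\mid\mathcal F)\le C\eta^{-2G}K\xi^{-2G}\sum_k(R^{(k)})^G\to0.$$
Hence $T=o_p(\xi)$ by bounded convergence. Since $L(w)=\sum_{k,l}w_kw_lg_k^\top g_l$, we have $|L(w)-R(w)|\le T$ for all $w$. This proves (6).

Write $c(w)=\sum_kw_kc_k$. The criterion in (3) equals
$$\|J\varepsilon\|^2-2(J\varepsilon)^\top c(w)+\|c(w)\|^2,$$
and its middle term is at most $2T$ in absolute value. Therefore, for every $w$, we have $\|c(w^{cv})\|^2\le\|c(w)\|^2+4T$, and so
$$\|c(w^{cv})\|\le\|c(w)\|+2T^{1/2}.$$
By the triangle inequality, $F(w)$ and $\|c(w)\|$ differ by at most $\max_k\|f_k-\mu_k^{cv}\|$ for all $w$. This proves (7). ∎

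### A.3 Proof of Theorem 1

Condition on $D_1,\dots,D_n$, which fixes the patterns and the samples $\mathcal S_k$. By (C8), $E(y_i|x_{i\Delta_k})=x_{i\Delta_k}^\top\gamma_k$ for some vector $\gamma_k$. Let $u_k$ be the $n$-vector with entries $y_i-x_{i\Delta_k}^\top\gamma_k$. Both fits of model $k$ reproduce linear functions of $x_{i\Delta_k}$ exactly, so
$$\hat\mu_k-\tilde\mu_k=(\hat H_k-\tilde H_k)u_k,\qquad Jy-\tilde\mu_k=(I-\tilde P_k)Ju_k.\tag{A4}$$

Let $\mathcal G_k$ be generated by all the $D_i$ and $x_{i\Delta_k}$. Since $\Delta_0\subseteq\Delta_k$, (C7) implies that $D_i$ is independent of $(x_i,\varepsilon_i)$ given $x_{i\Delta_k}$. Given $\mathcal G_k$, the entries of $u_k$ are therefore independent and centered. Their variances lie in $[\underline\sigma^2,v]$, and their $4G$th absolute moments are bounded by (C1) and (C9).

Let $M_k$ be any $\mathcal G_k$-measurable matrices with $\|M_k\|\le2$ and $\|M_k\|_F^2\le p$. Then $\|M_k^\top M_k\|_F^2\le4p$. Apply (A1) to $\|M_ku_k\|^2$ given $\mathcal G_k$, take expectations given $D_1,\dots,D_n$, and sum over $k$. Markov's inequality yields
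$$\max_k\Big|\|M_ku_k\|^2-E(\|M_ku_k\|^2\mid\mathcal G_k)\Big|=O_p(K^{1/(2G)}p^{1/2})=o_p(\tilde\xi_n).\tag{A5}$$
The last step uses $K=o(\tilde\xi_n^G)$ from (C4) and $p=O(\tilde\xi_n)$ from (C5). The conditional mean in (A5) lies between $\underline\sigma^2\|M_k\|_F^2$ and $v\|M_k\|_F^2$.

First take $M_k=\hat H_k-\tilde H_k$. The leverages of a fit sum to $p_k$ over its fitting sample, so (A3) gives
$$\|\hat H_k-\tilde H_k\|_F^2=p_k-\sum_{i\in\mathcal S_1}(\hat H_k)_{ii}=d_k.$$
(This is a form of the variance-difference identity of Hausman 1978.) Now (A4) and (A5) prove (9).

Next take $M_k=(p/n_1)J$, for which $\|M_k\|_F^2=p^2/n_1=o(\tilde\xi_n)$. Write $\tilde\mu_k^{cv}$ for the delete-one CC fit. By (A2), (A4), and (A5),
$$\max_k\|\tilde\mu_k-\tilde\mu_k^{cv}\|\le2\Lambda\max_k\|(p/n_1)Ju_k\|=o_p(\tilde\xi_n^{1/2}).$$
Together with (9), this gives
$$\max_k\|\hat\mu_k-\tilde\mu_k^{cv}\|\le(v\bar d_n)^{1/2}+o_p(\tilde\xi_n^{1/2}).$$
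Applying (7) to the CC fits with $f_k=\hat\mu_k$ proves (10).

Under (C10), relation (9) shows that $\sup_w|L_n^{1/2}(w)-\tilde L_n^{1/2}(w)|=o_p(\tilde\xi_n^{1/2})$. By (6), it follows that $\min_wL_n^{1/2}(w)=\{1+o_p(1)\}\tilde\xi_n^{1/2}$. Dividing (10) by this quantity proves (4), since the ratio in (4) is at least one. ∎

### A.4 Proof of Theorem 2

Since $e_k=J\varepsilon-g_k$, condition (C2) and (6) give
$$\max_k\|e_k\|^2\le O_p(n_1)+2\max_kR(w_k^0)+o_p(\xi).$$
By (A2), (C5), and (11), we obtain $\max_k\|H_ky-\mu_k^{cv}\|^2=o_p(\xi)$. Apply (7) with $f_k=H_ky$, and divide by $\min_wL^{1/2}(w)$, which equals $\{1+o_p(1)\}\xi^{1/2}$ by (6). ∎

### A.5 Proof of Theorem 3

*Step 1: The design.* We use the following consequence of the matrix Chernoff inequality (Tropp 2012, Theorem 1.1). If $W_i$ are independent positive semidefinite $p\times p$ matrices with $\|W_i\|\le B$ and $\sum_iEW_i=mI_p$, then for $0<\eta<1$,
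$$P\Big(\Big\|m^{-1}\sum_iW_i-I_p\Big\|>\eta\Big)\le2p\exp\{-\eta^2m/(3B)\}.$$
Apply it with $B=p$ to $W_i=x_ix_i^\top$, where $m=n$, and to $W_i=\delta_ix_ix_i^\top$, where $m=\pi n$. Both bounds are summable because $p=O(n^{1/2})$. By the Borel–Cantelli lemma and the strong law, almost surely $n_1/n\to\pi$ and
$$\Big\||\mathcal T|^{-1}\sum_{i\in\mathcal T}x_ix_i^\top-I_p\Big\|\to0\quad\text{for }\mathcal T=\mathcal S_1\text{ and }\mathcal T=\mathcal S_2=\{1,\dots,n\}.\tag{A6}$$

This gives full rank and (C6). As $\|x_{i\Delta_k}\|^2=p_k$, it also gives (C3) with $\Lambda=2$. Conditions (C1), (C2), (C7), and (C8) hold by construction. Condition (C9) holds because $|\sum_{q<j\le p}x_{ij}/j|\le\log(p/q)$, which is bounded.

*Step 2: The risks.* Take either choice of fitting samples, and let $\rho=\lim n_1/|\mathcal T_2|$. Thus $\rho=1$ for the CC fits and $\rho=\pi$ for the all-data fits. All limits in this step are almost sure.

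Identify $w=(1-t,t)$ with $t\in[0,1]$. We have $H_1=\tilde H_1$ and $b_1=0$. With $s=\|H_2\|_F^2$, identity (A3) gives
$$R(t)=\|(1-t)H_1+tH_2\|_F^2+t^2\|b_2\|^2=s+(p-s)(1-t)^2+t^2\|b_2\|^2.$$
By (A6),
$$s=\operatorname{tr}\{(Z_2^\top Z_2)^{-1}(JZ_2)^\top JZ_2\}\sim\rho q\sim\rho\alpha p.$$

For the bias, let $\nu_i=\sum_{q<j\le p}x_{ij}/j$, so that $b_2=H_2\nu-J\nu$. Put
$$\tau^2=\sum_{q<j\le p}j^{-2}\sim\frac{1-\alpha}{\alpha p}.$$
Since $n_1\sim\alpha p^2$, the lower diagonal block of (A6) gives $\|J\nu\|^2\sim n_1\tau^2\sim(1-\alpha)p$. The off-diagonal block gives $\|Z_2^\top\nu\|=o(n\tau)$, so
$$\|H_2\nu\|^2\le\|Z_2^\top\nu\|^2/\lambda_{\min}(Z_2^\top Z_2)=o(n\tau^2)=o(p).$$
Hence $\|b_2\|^2\sim(1-\alpha)p$, and uniformly in $t$,
$$R(t)/p\to\ell_\rho(t):=\rho\alpha+(1-\rho\alpha)(1-t)^2+(1-\alpha)t^2.$$

Since $\ell_\rho\ge\rho\alpha>0$, all risks have exact order $p$. With $K=2$, conditions (C4), (C5), and (11) follow for both choices of fitting samples.

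*Step 3: The losses.* By (6), $\tilde L_n/p\to\ell_1$ and $L_n/p\to\ell_\pi$ uniformly in probability. Write $\hat w=(1-\hat t,\hat t)$. Theorem 2 for the CC fits gives $\ell_1(\hat t)\to_p\min_t\ell_1(t)$. Because
$$\ell_1(t)=\frac{1+\alpha}{2}+2(1-\alpha)\Big(t-\frac12\Big)^2,$$
we have $\hat t\to_p1/2$. The ratio in (12) therefore converges in probability to $\ell_\pi(1/2)/\min_t\ell_\pi(t)$.

Put $a=1-\pi\alpha$ and $b=1-\alpha$. The function $\ell_\pi$ is minimized at $t=a/(a+b)$, and
$$\min_t\ell_\pi(t)=\frac{a+b-a^2}{a+b},\qquad \ell_\pi(1/2)-\min_t\ell_\pi(t)=\frac{(a-b)^2}{4(a+b)}.$$
Substituting $a-b=\alpha(1-\pi)$ and $a+b-a^2=1-\alpha+\pi\alpha(1-\pi\alpha)$ proves (12).

Finally, $\bar d_n=q-\|\hat H_2\|_F^2\sim\alpha(1-\pi)p$ and $\tilde\xi_n\sim(1+\alpha)p/2$, which gives the limit of $\bar d_n/\tilde\xi_n$. The optimality of $\check w$ follows from Theorem 2 for the all-data fits. ∎
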